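\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}
\title{Stable Hidden Convexity of Quadratic Programs under the Dual Slater Condition: A Necessary and Sufficient Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Hidden Convexity of Quadratic Programs}
\institute{}
\maketitle

\begin{abstract}
Fix the Hessians of a quadratically constrained quadratic program and the linear terms of its constraints, and assume that some Lagrangian is strictly convex. We determine exactly when strong duality holds for all linear terms of the objective and all bounds on the constraints. The answer is a dimension count. At every regular multiplier where the Lagrangian is about to lose convexity, the nullity of its Hessian must be at least the number of independent constraints that vary along the null space. If this inequality is always strict, then all local minimizers are global. If it always holds and is somewhere an equality, then some instance has a local non-global minimizer. Under the same definiteness assumption, we characterize the Hessians for which strong duality, the absence of local non-global minimizers, or the convexity of the quadratic image holds for arbitrary linear terms. Finally, we show that uniform quadratic optimization with $n$ variables and $n+1$ two-sided constraints is strongly NP-hard, which answers a question of Wang and Xia.
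\end{abstract}

\section{Introduction}
This paper is concerned with the quadratically constrained quadratic program
\begin{eqnarray*}
{\rm (QCQP)}~~&\min_{x\in\R^n}& f_0(x)\\
&{\rm s.~t.}& l_i\le f_i(x)\le u_i,~i=1,\ldots,p,
\end{eqnarray*}
where
\[
f_i(x)=x^TA_ix+2b_i^Tx,~i=0,1,\ldots,p,
\]
and the matrices $A_i$ are real and symmetric. The constraints in a given index set $\mathcal I$ are one-sided, that is, $l_i=-\infty$ for $i\in\mathcal I$. All other bounds are finite, and $l_i=u_i$ is allowed. Put
\[
\Lambda=\{\lambda\in\R^p:\lambda_i\ge0,~i\in\mathcal I\},\qquad A(\lambda)=A_0+\sum_{i=1}^p\lambda_iA_i.
\]
We work under the dual Slater condition
\begin{equation}
A(\bar\lambda)\succ0~~\text{for some}~\bar\lambda\in\Lambda. \label{as}
\end{equation}
It holds, for example, if the objective is strictly convex or if one constraint is an ellipsoid.

Although (QCQP) is NP-hard, many of its nonconvex subclasses have no duality gap and are solved by a semidefinite programming (SDP) relaxation. Under suitable regularity conditions, this is known for one constraint \cite{More,Pong}, for two constraints in complex variables \cite{BE}, for four in quaternion variables \cite{HJZ}, and for $p\le k$ constraints when $A_i=I_k\otimes B_i$ \cite{QMP}. It is also known under dimension conditions for the trust region subproblem with linear cuts \cite{HS,JL} and for linear programming on the Stiefel manifold \cite{SX}. A basic example is the uniform problem
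\begin{eqnarray*}
{\rm (UQ_+)}~~&\max_{x\in\R^n}& x^TQx+2b_0^Tx\\
&{\rm s.~t.}& l_i\le x^TQx+2b_i^Tx\le u_i,~i=1,\ldots,p,
\end{eqnarray*}
with $Q\succ0$. Beck \cite{Be07,Be09} obtained strong duality for it when $p\le n$. Wang and Xia \cite{WX} allowed two-sided bounds, weakened the hypothesis to
\begin{equation}
{\rm rank}[b_1,\ldots,b_p]\le n-1~~\text{or}~~p=n, \label{wx}
\end{equation}
and carried the argument over to a sufficient condition for the general problem.

All these hypotheses compare dimensions, and $b_0$ plays no part in them. This suggests dividing the data into two groups. We call $(A_0,\ldots,A_p;b_1,\ldots,b_p;\mathcal I)$ a \emph{system}, and a choice of $b_0$ and of the finite bounds an \emph{instance} of it. An instance is \emph{strictly feasible} if $l_i<f_i(x)<u_i$ for some $x$ and all $i$. We call the system \emph{stably hidden convex} if none of its strictly feasible instances has a duality gap. Which systems are stably hidden convex?

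The closest earlier work is by Wang and K{\i}l{\i}n\c{c}-Karzan. In \cite{WK1} they give sufficient dimension conditions on the null spaces of $A(\lambda)$ when $\{\lambda\in\Lambda:A(\lambda)\succeq0\}$ is polyhedral, and conditions based on the Kronecker structure $I_k\otimes B_i$ in general. In \cite{WK2} they characterize convex hull exactness of a single instance, under a facial exposedness hypothesis, by the existence of a rounding direction at every point that the relaxation adds to the epigraph. The set of objectives for which the relaxation is exact is studied in \cite{CHS,LR}, and \cite{KW} is a survey. We are not aware of an earlier dimension condition that is both necessary and sufficient for general Hessians. Our results are as follows. The first three assume (\ref{as}).

\textbf{(i)} We answer the above question (see Section 3). Let
\[
\Delta=\{\lambda\in{\rm int}(\Lambda):A(\lambda)\succeq0,~\det A(\lambda)=0\},\qquad V_\lambda=\mathcal N(A(\lambda)).
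\]
Call $\lambda\in\Delta$ \emph{regular} if $\dim V_{\lambda'}=\dim V_\lambda$ for all $\lambda'\in\Delta$ near $\lambda$. For a subspace $V\subseteq\R^n$, let
\begin{eqnarray*}
Z(V)&=&\Big\{\mu\in\R^p:\sum_{i=1}^p\mu_iA_id=0,~\sum_{i=1}^p\mu_ib_i^Td=0~\text{for all}~d\in V\Big\},\\
p(V)&=&p-\dim Z(V).
\end{eqnarray*}
Thus $p(V)$ counts the constraints modulo those combinations that are invariant under translation along $V$. The \emph{surplus} of the system is
\begin{equation}
\sigma=\min\{\dim V_\lambda-p(V_\lambda):\lambda\in\Delta~\text{regular}\}. \label{sigma}
\end{equation}
We set $\sigma=+\infty$ if $\Delta=\emptyset$, as happens for convex programs. We prove that
\[
\text{the system is stably hidden convex}\iff\sigma\ge0.
\]
The reason is that every system is uniform on a regular null space $V_\lambda$: its quadratic forms become proportional there. The inequality $p(V_\lambda)\le\dim V_\lambda$ is Beck's condition $p\le n$ on that space. In this sense the uniform problem accounts for every case of stable hidden convexity.

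\textbf{(ii)} The same integer governs the local minimizers of a stably hidden convex system (see Section 3). If $\sigma\ge1$, every local minimizer of every instance is global, and no constraint qualification is needed. If $\sigma=0$, some instance has a strict local minimizer that is not global.

\textbf{(iii)} We determine what the Hessians alone can guarantee (see Section 4). Let $\kappa$ be the least nullity of $A(\lambda)$ on $\Delta$. Strong duality holds for arbitrary linear terms and bounds if and only if $p\le\kappa$. All local minimizers are global for arbitrary linear terms and bounds if and only if $p\le\kappa-1$. We also find all tuples of Hessians with a definite combination whose quadratic image is convex for arbitrary linear terms. This contains convexity theorems of Polyak \cite{Poly} and Beck \cite{Be07}.

\textbf{(iv)} We study complexity (see Section 5). Testing $\sigma\ge0$ takes polynomial time for fixed $p$ and for diagonal Hessians, and is coNP-hard in general. The problem (UQ$_+$) with two-sided bounds is strongly NP-hard when $p=n+1$, the case left open in \cite{WX}.

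The criterion concerns a system together with all of its instances. When $\sigma<0$, particular instances can still be free of a duality gap, for example because of sign patterns \cite{BY}.

We write $v(\cdot)$ for the optimal value of a problem, with the value $+\infty$ for an infeasible minimization problem. The symbols $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ denote null space and range, $A\bullet B=\Tr(AB^T)$, $\|\cdot\|$ is the Euclidean norm, and $e$ is the vector of ones. For $\mu\in\R^p$ we put $A[\mu]=\sum_{i=1}^p\mu_iA_i$ and $b[\mu]=\sum_{i=1}^p\mu_ib_i$. Finally, $F=(f_1,\ldots,f_p)^T$, and $G(x)$ is the $p\times n$ matrix with rows $(A_ix+b_i)^T$, so that $2G(x)$ is the Jacobian of $F$.

\section{The SDP Relaxation and Uniform Subspaces}

This section collects the tools for the main theorems. Condition (\ref{as}) is open in $\bar\lambda$, and an invertible linear change of variables affects neither $\sigma$ nor the properties under study. We may therefore assume in the proofs that
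\begin{equation}
\bar\lambda\in{\rm int}(\Lambda),\qquad A(\bar\lambda)=I_n. \label{norm}
\end{equation}

\subsection{The SDP Relaxation}
Replacing $xx^T$ by $xx^T+Y$ gives Shor's relaxation
\begin{eqnarray*}
{\rm (SDP)}~~&\min& f_0(x)+A_0\bullet Y\\
&{\rm s.~t.}& l_i\le f_i(x)+A_i\bullet Y\le u_i,~i=1,\ldots,p,\\
&&Y\succeq0.
\end{eqnarray*}
Its conic dual is the Lagrangian dual of (QCQP), and it is strictly feasible by (\ref{as}). Hence strong duality for (QCQP) means $v({\rm QCQP})=v({\rm SDP})$.

Adding the constraints with the weights $\bar\lambda_i$ shows that every feasible $(x,Y)$ satisfies
\begin{equation}
f_0(x)+A_0\bullet Y\ge\|x\|^2+\Tr(Y)+2(b_0+b[\bar\lambda])^Tx-C, \label{coer}
\end{equation}
where $C$ depends continuously on the finite bounds. Thus the sublevel sets of both problems are compact, and they are bounded locally uniformly in the instance. It follows that both optimal values are attained whenever the respective problem is feasible, and that both are lower semicontinuous functions of the instance.

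We also record an identity. For $x,x'\in\R^n$ and $\theta\in[0,1]$, let $x_\theta=(1-\theta)x+\theta x'$ and $Y_\theta=\theta(1-\theta)(x'-x)(x'-x)^T$. Then
\begin{equation}
f_i(x_\theta)+A_i\bullet Y_\theta=(1-\theta)f_i(x)+\theta f_i(x'),~i=0,\ldots,p. \label{mix}
\end{equation}

\subsection{Uniform Subspaces}
A nonzero subspace $V$ is \emph{uniform} if there are numbers $r_i=r_i(V)$ with
\[
d^TA_id=r_i\|d\|^2,\qquad d\in V,~i=0,\ldots,p.
\]
We write $r=r(V)=(r_1,\ldots,r_p)^T$. By (\ref{norm}), $r_0+\bar\lambda^Tr=1$. For every $x$ we have
\begin{eqnarray}
&&F(x+d)=F(x)+2G(x)d+\|d\|^2r,\qquad d\in V, \label{move}\\
&&G(x)V+\R r\subseteq Z(V)^\perp,\qquad\dim Z(V)^\perp=p(V). \label{incl}
\end{eqnarray}

The nullity of a matrix is upper semicontinuous. Hence, in any nonempty relatively open subset of $\Delta$, a point of least nullity is regular. In particular, the regular points are dense in $\Delta$.

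Part (i) of the next lemma is a familiar fact about eigenvalues that do not split; see \cite{GJK} for its use in the study of numerical ranges. Part (ii) is what will make the dimension count necessary.

\begin{lem}\label{lem:reg}
Let $\lambda\in\Delta$ be regular and $V=V_\lambda$.
\begin{itemize}
\item[(i)] $V$ is uniform, $r_0=-\lambda^Tr$ and $r\ne0$.
\item[(ii)] If $A[\mu]d=0$ for one nonzero $d\in V$, then $A[\mu]V=\{0\}$.
\end{itemize}
\end{lem}
\begin{proof}
Let $k=\dim V$ and fix $\mu\in\R^p$. Let $\theta(t)$ be the smallest eigenvalue of $M(t)=A(\lambda)+tA[\mu]$. For small $|t|$ define
\[
\lambda(t)=\frac{\lambda+t\mu-\theta(t)\bar\lambda}{1-\theta(t)},\qquad\text{so that}\qquad A(\lambda(t))=\frac{M(t)-\theta(t)I_n}{1-\theta(t)}.
\]
Then $\lambda(t)\in\Delta$ and $\lambda(t)\to\lambda$ as $t\to0$. By regularity, $\theta(t)$ has multiplicity exactly $k$. The other $n-k$ eigenvalues of $M(t)$ tend to the positive eigenvalues of $A(\lambda)$. Consequently the orthogonal projector $\Pi(t)$ onto the eigenspace of $\theta(t)$ tends to the orthogonal projector $\Pi$ onto $V$.

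(i) Multiply $M(t)\Pi(t)=\theta(t)\Pi(t)$ on the left by $\Pi$. Since $\Pi A(\lambda)=0$, we get
\[
\Pi A[\mu]\Pi(t)=\frac{\theta(t)}{t}\,\Pi\,\Pi(t).
\]
The quotient $\theta(t)/t$ is bounded. Letting $t\to0$ along a suitable sequence shows that $\Pi A[\mu]\Pi$ is a multiple of $\Pi$. Taking coordinate vectors for $\mu$ gives $r_1,\ldots,r_p$, and $A_0=A(\lambda)-A[\lambda]$ gives $r_0=-\lambda^Tr$. Now $(\bar\lambda-\lambda)^Tr=1$, so $r\ne0$.

(ii) Here $M(t)d=0$ for all $t$. For small $|t|$ all eigenvalues other than $\theta(t)$ are positive, so $\theta(t)=0$ and $M(t)\succeq0$. Let $w\in V$. Then $w^TM(t)w=t\,w^TA[\mu]w$ is nonnegative for both signs of $t$, and hence is zero. Therefore $tA[\mu]w=M(t)w=0$.
\qed
\end{proof}

The inclusion (\ref{incl}) bounds the rank of $G(x)$ on $V$. For a general family of matrices such a bound need not be attained. On a regular null space it is.

\begin{lem}\label{lem:rank}
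Let $\lambda\in\Delta$ be regular and $V=V_\lambda$.
\begin{itemize}
\item[(i)] If $\dim V\le p(V)$, there is an $x$ such that $G(x)$ is injective on $V$.
\item[(ii)] If $\dim V<p(V)$, there is an $x$ such that $G(x)d\notin\R r$ for all nonzero $d\in V$.
\end{itemize}
\end{lem}
\begin{proof}
Let $T=\R^p$ in case (i) and $T=r^\perp$ in case (ii). In both cases $Z(V)\subseteq T$ and
\begin{equation}
\dim T-\dim V\ge\dim Z(V). \label{cnt}
\end{equation}
Consider the bilinear forms
\[
B_x(\mu,d)=\mu^TG(x)d=x^TA[\mu]d+b[\mu]^Td,\qquad(\mu,d)\in T\times V.
\]
Choose $x$ so that the rank $\rho$ of $B_x$ is as large as possible. It suffices to prove $\rho=\dim V$.

Suppose $\rho<\dim V$. Then there is a nonzero $d\in V$ with $B_x(\cdot,d)=0$. The left kernel of $B_x$ has dimension $\dim T-\rho$, so by (\ref{cnt}) it contains some $\mu\notin Z(V)$.

We use the bordered minor argument from the theory of matrix spaces of bounded rank \cite{Fl}. Choose $\mu^1,\ldots,\mu^\rho\in T$ and $d^1,\ldots,d^\rho\in V$ such that $(B_x(\mu^i,d^j))=I_\rho$, and append $\mu$ and $d$ to these lists. For any $z\in\R^n$, the corresponding minor of $B_{x+tz}$, of order $\rho+1$, equals
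\[
t\,z^TA[\mu]d+O(t^2).
\]
It vanishes for all $t$ by the choice of $x$. As $z$ is arbitrary, $A[\mu]d=0$. Lemma \ref{lem:reg}(ii) now gives $A[\mu]V=\{0\}$. Then $b[\mu]^Tw=B_x(\mu,w)=0$ for all $w\in V$. Thus $\mu\in Z(V)$, a contradiction.
\qed
\end{proof}

Identify each subspace with its orthogonal projector $\Pi$, and let $\mathcal U$ be the closure of $\{V_\lambda:\lambda\in\Delta~\text{regular}\}$. This set is compact. Its members are uniform, and $r_i(V)=\Tr(A_i\Pi)/\Tr(\Pi)$ is continuous on it. The number $p(V)$ is the rank of the linear map $\mu\mapsto(A[\mu]\Pi,\Pi b[\mu])$, so it is lower semicontinuous. Hence
\begin{equation}
\dim V-p(V)\ge\sigma,\qquad V\in\mathcal U. \label{lim}
\end{equation}
The next lemma shows that the matrix $Y$ in (SDP) can be replaced by finitely many weights placed on members of $\mathcal U$.

\begin{lem}\label{lem:dec}
For every $Y\succeq0$ there are an integer $0\le q\le p+1$, subspaces $V_1,\ldots,V_q\in\mathcal U$ with $r(V_j)\ne0$, and numbers $s_j>0$ with $\sum_js_j\le\Tr(Y)$, such that
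\begin{equation}
\sum_{j=1}^qs_jr_i(V_j)\le A_i\bullet Y,~i=0,\ldots,p, \label{dec}
\end{equation}
with equality for all $i\notin\{0\}\cup\mathcal I$.
\end{lem}
\begin{proof}
Let $K\subseteq\R^{1+p}$ be the convex cone generated by the vectors $(r_0(V),r(V))$, $V\in\mathcal U$, and by the coordinate vectors with indices in $\{0\}\cup\mathcal I$. These generators form a compact set on which the functional $(1,\bar\lambda)$ is positive. Therefore $K$ is closed.

Suppose $a=(A_i\bullet Y)_{i=0}^p\notin K$. Then some linear functional is nonnegative on $K$ and negative at $a$. After adding a small positive multiple of $(1,\bar\lambda)$ and scaling, it has the form $(1,\lambda')$ with $\lambda'\in{\rm int}(\Lambda)$. Since $A(\lambda')\bullet Y<0$, the matrix $A(\lambda')$ has a negative eigenvalue. Hence $\lambda=\tau\bar\lambda+(1-\tau)\lambda'\in\Delta$ for some $\tau\in(0,1)$. Approximating $\lambda$ by regular points, we find $V\in\mathcal U$ with $V\subseteq V_\lambda$. A unit vector $d\in V$ then satisfies
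\[
0=d^TA(\lambda)d=\tau+(1-\tau)\left(r_0(V)+r(V)^T\lambda'\right)\ge\tau,
\]
which is impossible.

So $a\in K$. By Carath\'eodory's theorem, $a$ is a positive combination of at most $p+1$ generators. If $r(V)=0$, then $r_0(V)=1$, and we count this generator as the coordinate vector with index $0$. This gives (\ref{dec}). Applying the functional $(1,\bar\lambda)$ gives $\sum_js_j\le\Tr(Y)$.
\qed
\end{proof}

\section{A Necessary and Sufficient Condition for Stable Hidden Convexity of (QCQP)}

We first treat strong duality, then local minimizers, and then apply the results to several classes of problems.

\subsection{Strong Duality}
The following theorem is the main result of the paper.

\begin{thm}\label{main}
Under Assumption (\ref{as}), a system is stably hidden convex if and only if $\sigma\ge0$. More precisely:
\begin{itemize}
\item[(a)] If $\sigma\ge0$, then $v({\rm QCQP})=v({\rm SDP})$ for every instance, feasible or not. Moreover, the convex hull of $\{(x,t):x~\text{feasible for (QCQP)},~t\ge f_0(x)\}$ is
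\[
\{(x,t):(x,Y)~\text{feasible for (SDP) and}~t\ge f_0(x)+A_0\bullet Y~\text{for some}~Y\}.
\]
\item[(b)] If $\sigma<0$, then $v({\rm SDP})<v({\rm QCQP})<+\infty$ on a nonempty open set of strictly feasible instances.
\end{itemize}
\end{thm}
\begin{proof}
(a) We move along lines to absorb the slack of the relaxation, as in \cite{WK1,WX}. Let $V\in\mathcal U$ with $r=r(V)\ne0$, and let $x\in\R^n$ and $s>0$. By (\ref{incl}) and (\ref{lim}), $G(x)$ induces a linear map from $V$ to $Z(V)^\perp/\R r$, a space of dimension $p(V)-1<\dim V$. Hence there are a unit vector $d\in V$ and a number $\beta$ with
\begin{equation}
G(x)d=\beta r,\qquad\text{and so}\qquad F(x+td)=F(x)+(t^2+2\beta t)r. \label{line}
\end{equation}
The equation $t^2+2\beta t=s$ has one positive and one negative root. Choose $t$ at random among these two roots, with mean ${\rm E}\,t=0$. Then ${\rm E}\,t^2=s$, and
\[
F(x+td)=F(x)+sr,\quad{\rm E}(x+td)=x,\quad{\rm E}f_0(x+td)=f_0(x)+sr_0.
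\]

Now let $(x,Y)$ be feasible for (SDP). Perform this step successively for the pairs $(V_j,s_j)$ of Lemma \ref{lem:dec}, each time starting from the current point. We obtain a random vector $\xi$ with finitely many values. By (\ref{dec}), all of them are feasible for (QCQP), and
\begin{equation}
{\rm E}\,\xi=x,\qquad{\rm E}f_0(\xi)\le f_0(x)+A_0\bullet Y. \label{round}
\end{equation}
This proves $v({\rm QCQP})\le v({\rm SDP})$ and one inclusion in the convex hull statement. The reverse inequality and inclusion hold because (SDP) is a convex relaxation.

(b) We proceed in three steps.

\emph{Step 1: some instance has a gap.} Choose a regular $\lambda$ with $\dim V_\lambda<p(V_\lambda)$, let $r=r(V_\lambda)$, and take $x$ from Lemma \ref{lem:rank}(ii). Define
\[
b_0=-A(\lambda)x-b[\lambda],\qquad u=F(x)+r,\qquad l_i=u_i~~(i\notin\mathcal I).
\]
For a unit vector $w\in V_\lambda$, the pair $(x,ww^T)$ is feasible for (SDP) and has the value $f_0(x)+r_0$. The gradient of $f_0+\lambda^TF$ vanishes at $x$, and $r_0=-\lambda^Tr$. Hence, for every $d\in\R^n$,
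\[
f_0(x+d)=f_0(x)+r_0+d^TA(\lambda)d+\lambda^T(u-F(x+d)).
\]
Suppose that $x+d$ is feasible and $f_0(x+d)\le f_0(x)+r_0$. The last two terms above are nonnegative, so both vanish. Since $\lambda_i>0$ for $i\in\mathcal I$, we get $d\in V_\lambda$ and $F(x+d)=u$. By (\ref{move}),
\[
2G(x)d+\|d\|^2r=r.
\]
The choice of $x$ forces $d=0$, and then $r=0$, contrary to Lemma \ref{lem:reg}. As a feasible instance attains its minimum, $v({\rm QCQP})>v({\rm SDP})$. This instance may, however, be infeasible.

\emph{Step 2: some strictly feasible instance has a gap.} Split each two-sided constraint into two inequalities, and write the constraints as $H(x)\le y$ with $y\in\R^m$. Each component of $H$ is one of the functions $\pm f_i$. Let $\phi(b_0,y)$ and $\psi(b_0,y)$ be the optimal values of (QCQP) and (SDP). Let $D$ be the closure of the set of $y$ for which (QCQP) is strictly feasible. Note that $D$ contains every $y$ for which (QCQP) is feasible. Let $O$ be the interior of the convex set of $y$ for which (SDP) is feasible. Then $D\cap O\ne\emptyset$.

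Suppose that no strictly feasible instance has a gap. The function $\psi(b_0,\cdot)$ is finite and convex on $O$, hence continuous there, and $\phi$ is lower semicontinuous. Therefore
\begin{equation}
\phi(b_0,y)=\psi(b_0,y)\qquad\text{for all}~b_0~\text{and all}~y\in D\cap O. \label{DO}
\end{equation}

We claim that $O\subseteq D$. Otherwise, since $O$ is connected, it contains a boundary point of $D$. Take $y'\notin D$ so close to this point that a nearest point $\bar y$ of $D$ to $y'$ lies in $O$. Put $\nu=\bar y-y'\ne0$. If a differentiable curve in $D$ starts at $\bar y$ with velocity $\eta$, then $\nu^T\eta\ge0$.

By (\ref{DO}), there are points $x$ with $H(x)\le\bar y$. For any such $x$, any $z\in\R^n$ and any $a\in\R^m$ with $a\ge0$, the curves
\[
\bar y+H(x+tz)-H(x),\qquad\bar y+ta,\qquad\bar y+t(H(x)-\bar y),\qquad0\le t\le1,
\]
lie in $D$. They give, respectively,
\begin{equation}
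\nabla(\nu^TH)(x)=0,\qquad\nu\ge0,\qquad\nu^T\bar y\le\nu^TH(x). \label{three}
\end{equation}
So the feasible set at $\bar y$ lies in the affine subspace $S=\{x:\nabla(\nu^TH)(x)=0\}$. On the other hand, since $\bar y\in O$, some pair $(x_1,Y_1)$ with $Y_1\succeq0$ satisfies all $m$ inequalities of (SDP) strictly.
\begin{itemize}
\item[(i)] Suppose $S\ne\R^n$. After a small perturbation, $x_1\notin S$. Choose $c$ and $\gamma$ such that $c^Tx=\gamma$ on $S$ and $c^Tx_1<\gamma$. Then $\phi(\tau c,\bar y)=\phi(0,\bar y)+2\tau\gamma$, whereas
\[
\psi(\tau c,\bar y)\le x_1^TA_0x_1+A_0\bullet Y_1+2\tau c^Tx_1.
\]
For large $\tau$ this contradicts (\ref{DO}).
\item[(ii)] Suppose $S=\R^n$. Since $H(0)=0$, the function $\nu^TH$ vanishes identically, and so does its Hessian. Adding the strict inequalities for $(x_1,Y_1)$ with the weights $\nu$ gives $\nu^T\bar y>0$. This contradicts (\ref{three}).
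\end{itemize}
The claim is proved. If (SDP) is feasible at $y$, then $y+te\in O$ for all $t>0$, and so
\[
\phi(b_0,y)\le\liminf_{t\downarrow0}\phi(b_0,y+te)=\liminf_{t\downarrow0}\psi(b_0,y+te)\le\psi(b_0,y).
\]
Thus no instance at all has a gap, contrary to Step 1.

\emph{Step 3: openness.} Take a strictly feasible instance with a gap. By mixing an optimal solution of (SDP) with a strictly feasible point, we get a pair $(x,Y)$ that satisfies all $m$ inequalities strictly and has a value below $\phi(b_0,y)$. These properties persist for nearby instances because $\phi$ is lower semicontinuous. Strict feasibility of (QCQP) persists as well.
\qed
\end{proof}

\begin{remark}
Let $\sigma\ge0$ and fix feasible bounds. The function $\psi$ is finite and concave in $b_0$, and every optimal pair $(x,Y)$ provides the supergradient $2x$. Hence $x$ is unique for almost all $b_0$, and it is then the global minimizer of (QCQP).
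\end{remark}

\begin{remark}
The obstruction in (b) is not peculiar to (SDP). Let $(x,Y)$ be feasible for (SDP), and let $\xi$ be a finitely supported random vector with mean $x$ and covariance $Y$. If $\phi(b_0,\cdot)$ is convex on $\R^m$, then
\[
\phi(b_0,y)\le\phi(b_0,{\rm E}H(\xi))\le{\rm E}f_0(\xi)=f_0(x)+A_0\bullet Y.
\]
Thus, when $\sigma<0$, the function $\phi(b_0,\cdot)$ is nonconvex for some $b_0$. It is then not the value function of any convex program in which the bounds enter as right-hand sides.
\end{remark}

\subsection{Local Minimizers}
The trust region subproblem has no duality gap, but it can have a local non-global minimizer when the smallest eigenvalue is simple \cite{Mar}. The following construction extends this phenomenon.

\begin{lem}\label{lem:loc}
Let $\lambda\in\Delta$ be regular and $V=V_\lambda$. Suppose that, for some $x$, the matrix $G(x)$ is injective on $V$ and $r\in G(x)V$. Then $x$ is a strict local, non-global minimizer of some instance.
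\end{lem}
\begin{proof}
By injectivity, $A(\lambda)$ is positive definite on $\mathcal N(G(x))$. Put $\lambda'=\lambda+\varepsilon(\lambda-\bar\lambda)$, so that
\begin{equation}
A(\lambda')=(1+\varepsilon)A(\lambda)-\varepsilon I_n. \label{out}
\end{equation}
For small $\varepsilon>0$ we have $\lambda'\in{\rm int}(\Lambda)$, and $A(\lambda')$ is still positive definite on $\mathcal N(G(x))$. Take $b_0=-A(\lambda')x-b[\lambda']$, $u=F(x)$, and $l_i=u_i$ for $i\notin\mathcal I$.

All constraints are active at $x$, the gradient of $f_0+\lambda'^TF$ vanishes there, and the inequalities have positive multipliers. The Hessian of this Lagrangian is positive definite on the common null space of the constraint gradients. These are the second-order sufficient conditions \cite[Theorem 12.6]{NW}, so $x$ is a strict local minimizer.

Choose $w\in V$ with $G(x)w=r$, and let $d=-2w/\|w\|^2$. By (\ref{move}), $F(x+d)=F(x)$. Hence $x+d$ is feasible, and
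\[
f_0(x+d)-f_0(x)=d^TA(\lambda')d=-\varepsilon\|d\|^2<0.
\]
So $x$ is not a global minimizer.
\qed
\end{proof}

\begin{thm}\label{thm:loc}
Suppose Assumption (\ref{as}) holds. If $\sigma\ge1$, every local minimizer of every instance is a global minimizer. If $\sigma=0$, some instance has a strict local minimizer that is not global.
\end{thm}
\begin{proof}
Let $\sigma\ge1$. By (\ref{incl}) and (\ref{lim}), $G(x)$ is never injective on a member of $\mathcal U$. We can therefore take $\beta=0$ in (\ref{line}). The $j$-th move then has length $\sqrt{s_j}$, so the random vector in (\ref{round}) satisfies
\[
\|\xi-x\|\le\sum_{j=1}^q\sqrt{s_j}\le\sqrt{(p+1)\Tr(Y)}.
\]
Suppose $x$ and $x'$ are feasible and $f_0(x')<f_0(x)$. By (\ref{mix}), for $0<\theta<1$ the pair $(x_\theta,Y_\theta)$ is feasible for (SDP) and has a value below $f_0(x)$. Rounding it gives a feasible point of (QCQP) with a value below $f_0(x)$, at distance $O(\sqrt\theta)$ from $x$. Thus $x$ is not a local minimizer.

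Let $\sigma=0$, and choose a regular $\lambda$ with $\dim V_\lambda=p(V_\lambda)$. By Lemma \ref{lem:rank}(i) and (\ref{incl}), some $G(x)$ maps $V_\lambda$ bijectively onto $Z(V_\lambda)^\perp$, which contains $r$. Now apply Lemma \ref{lem:loc}.
\qed
\end{proof}

\subsection{Applications}
We begin with the uniform problem.

\begin{cor}
For (UQ$_+$) with finite upper bounds,
\[
\sigma=n-1-\dim{\rm aff}\{b_1,\ldots,b_p\}.
\]
Hence it is stably hidden convex if and only if $b_1,\ldots,b_p$ lie in an affine hyperplane.
\end{cor}
\begin{proof}
In minimization form, $A(\lambda)=(e^T\lambda-1)Q$. So (\ref{as}) holds, $\Delta\ne\emptyset$, and $V_\lambda=\R^n$ on $\Delta$. Moreover, $Z(\R^n)=\{\mu:e^T\mu=0,~b[\mu]=0\}$, which has codimension $1+\dim{\rm aff}\{b_1,\ldots,b_p\}$.
\qed
\end{proof}
Both alternatives in (\ref{wx}) are special cases of this condition.

Next consider the trust region subproblem with linear cuts:
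\begin{eqnarray*}
{\rm (ETRS)}~~&\min& x^TAx+2b_0^Tx\\
&{\rm s.~t.}& \|x\|^2\le\delta,~~a_i^Tx\le\beta_i,~i=1,\ldots,m.
\end{eqnarray*}

\begin{cor}
Suppose that the smallest eigenvalue $\theta$ of $A$ is negative. Then the surplus of (ETRS) is
\[
\sigma=n-1-\dim\left({\rm span}\{a_1,\ldots,a_m\}+\mathcal R(A-\theta I_n)\right).
\]
\end{cor}
\begin{proof}
On $\Delta$ we have $V_\lambda=V:=\mathcal N(A-\theta I_n)$. A combination of the constraints is invariant along $V$ exactly when the ball has weight zero and $\sum_i\mu_ia_i\perp V$. Hence $p(V)=1+{\rm rank}[\Pi a_1,\ldots,\Pi a_m]$, where $\Pi$ projects onto $V$. It follows that $\sigma=\dim(V\cap\{a_1,\ldots,a_m\}^\perp)-1$.
\qed
\end{proof}
The inequality $\sigma\ge0$ is the sufficient condition of Hsia and Sheu \cite{HS}. By Theorem \ref{main}, it cannot be weakened without using $b_0$ or the bounds.

Now consider quadratic matrix programming, with symmetric matrices $B_i$:
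\begin{eqnarray*}
{\rm (QMP)}~~&\min_{X\in\R^{k\times q}}& \Tr(XB_0X^T)+2C_0\bullet X\\
&{\rm s.~t.}& l_i\le\Tr(XB_iX^T)+2C_i\bullet X\le u_i,~i=1,\ldots,p.
\end{eqnarray*}

\begin{cor}
Let $c=\dim{\rm span}\{C_1,\ldots,C_p\}$. Under Assumption (\ref{as}), the surplus of (QMP) satisfies $\sigma\ge k-\min\{p,q+c\}$.
\end{cor}
\begin{proof}
Let $\lambda$ be regular, and let $w\ne0$ be a null vector of $B_0+\sum_i\lambda_iB_i$. Then $V_\lambda$ contains $zw^T$ for all $z\in\R^k$, so $\dim V_\lambda\ge k$. By Lemma \ref{lem:reg}(ii), $\mu\in Z(V_\lambda)$ as soon as $\sum_i\mu_iB_iw=0$ and $\sum_i\mu_iC_i=0$. These are at most $q+c$ independent equations.
\qed
\end{proof}
The case $p\le k$ is Beck's theorem \cite{QMP}. For the constraint $X^TX=I_q$ together with $c$ linear constraints, we recover the exactness condition $q+c\le k$ of Song and Xia \cite{SX}. There the total number of constraints may be far larger than $k$.

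The substitution $t_j=z_j^2$ is a classical source of hidden convexity \cite{BT}. The next result shows that, in two large classes, stable hidden convexity always comes from such separated squares.

\begin{cor}
Suppose Assumption (\ref{as}) holds. Suppose also that $A_0,\ldots,A_p$ are simultaneously diagonalizable by congruence, or that the polynomial $\det A(\lambda)$ is square-free. Then the system is stably hidden convex if and only if, in suitable affine coordinates $(z,w)\in\R^q\times\R^{n-q}$,
\[
f_i=\sum_{j=1}^qa_{ij}z_j^2+g_i(w),~i=0,\ldots,p
\]
(up to an affine function when $i=0$), and $g_0+\sum_{i=1}^p\lambda_ig_i$ is convex for every $\lambda\in\Lambda$ satisfying
\begin{equation}
a_{0j}+\sum_{i=1}^p\lambda_ia_{ij}\ge0,~j=1,\ldots,q. \label{poly}
\end{equation}
\end{cor}
\begin{proof}
Let $\sigma\ge0$, let $\lambda$ be regular, and put $V=V_\lambda$. We first show that $A[\mu]V=\{0\}$ for all $\mu\perp r$.

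In the first case we may take the $A_i$ diagonal, subject to (\ref{norm}). Then $V$ contains a coordinate vector $d$, and $A[\mu]d=(\mu^Tr)d=0$. So Lemma \ref{lem:reg}(ii) applies.

In the second case, note that near $\lambda$ the set $\Delta$ is the boundary of a full-dimensional convex set, and so has dimension $p-1$. If $\dim V\ge2$, then $\det A(\cdot)$ and its gradient vanish on this part of $\Delta$. For a square-free polynomial, the set of such points has dimension less than $p-1$. Hence $\dim V=1$ and $p(V)\le1$, and (\ref{incl}) gives $Z(V)=r^\perp$.

By (\ref{line}) with $x=0$, there is a unit vector $d\in V$ with $b_i^Td=\beta r_i$ for $i\ge1$. Since $A[\bar\lambda-\lambda]d=d$ and $(\bar\lambda-\lambda)^Tr=1$, what we have just shown gives $A_id=r_id$ for $i=0,\ldots,p$. Choose one such pair $(d_j,\beta_j)$ for each distinct vector $(r_0,r)$ that arises, and call this vector $(a_{0j},\ldots,a_{pj})$. The $d_j$ are common eigenvectors with distinct lists of eigenvalues. So they are orthonormal, and finite in number.

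Put $z_j=d_j^Tx+\beta_j$, and let $w$ be the coordinates of $x$ in the orthogonal complement of the $d_j$. This gives the stated form. Passing to the closure $\mathcal U$ adds no new vectors $(r_0,r)$. Hence, if $\lambda\in\Lambda$ satisfies (\ref{poly}), Lemma \ref{lem:dec} gives $A(\lambda)\bullet Y\ge0$ for all $Y\succeq0$. This proves the convexity assertion.

Conversely, assume the stated form, and let $\lambda$ be regular. Then (\ref{poly}) holds. If all its inequalities were strict, $A(\cdot)$ would be positive semidefinite near $\lambda$, contrary to (\ref{out}). So equality holds for some $j$, and the direction $d$ of the coordinate $z_j$ lies in $V_\lambda$. For every $x$ we have $G(x)d=z_j\|d\|^2r$. By Lemma \ref{lem:rank}(ii), $\dim V_\lambda\ge p(V_\lambda)$.
\qed
\end{proof}

\section{Arbitrary Linear Terms and Convexity of Quadratic Images}

In this section the linear terms of the constraints also vary. Define
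\[
\kappa=\min\{\dim V_\lambda:\lambda\in\Delta\},
\]
with $\kappa=+\infty$ if $\Delta=\emptyset$. This number depends only on the Hessians and on $\mathcal I$.

\begin{thm}\label{thm:kappa}
Fix $A_0,\ldots,A_p$ and $\mathcal I$ satisfying Assumption (\ref{as}).
\begin{itemize}
\item[(a)] The system is stably hidden convex for all $b_1,\ldots,b_p$ if and only if $p\le\kappa$.
\item[(b)] Every local minimizer of (QCQP) is global for all $b_0,\ldots,b_p$ and all bounds if and only if $p\le\kappa-1$.
\end{itemize}
\end{thm}
\begin{proof}
Since $\sigma\ge\kappa-p$, sufficiency follows from Theorems \ref{main} and \ref{thm:loc}. For necessity, take $\lambda\in\Delta$ with $\dim V_\lambda=\kappa$. This point is regular. The rows of $G(0)$ are $b_1^T,\ldots,b_p^T$, so we can choose this matrix freely.

If $\kappa<p$, let $G(0)$ map $V_\lambda$ injectively into $r^\perp$. Then (\ref{incl}) gives $p(V_\lambda)\ge\kappa+1$, so $\sigma<0$. If $\kappa\le p$, let $G(0)$ map $V_\lambda$ injectively onto a subspace containing $r$, and apply Lemma \ref{lem:loc}.
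\qed
\end{proof}

Null spaces of real symmetric, complex Hermitian and quaternion Hermitian matrices have real dimension divisible by $1$, $2$ and $4$. This explains the numbers of constraints in \cite{More}, \cite{BE} and \cite{HJZ}. Likewise $\kappa\ge k$ if $A_i=I_k\otimes B_i$ for all $i$. The largest such $k$ is the quadratic eigenvalue multiplicity of \cite{WK1}. It can be much smaller than $\kappa$.

\begin{exam}
Let $s\ge1$ and $n=16^s$. By the classification of real Clifford algebras \cite[Chapter I]{LM}, there are symmetric matrices $P_1,\ldots,P_{8s}$ of order $n$ that generate the full matrix algebra and satisfy $P_j^2=I_n$ and $P_iP_j=-P_jP_i$ for $i\ne j$. Take $p=n/2$, $A_0=I_n$ and $A_j=P_j$ for $1\le j\le8s$. Let the remaining $A_i$ be any linear combinations of these matrices.

The matrix $\sum_jc_jP_j$ has trace zero and square $\|c\|^2I_n$. Hence every eigenvalue of $A(\lambda)$ has multiplicity at least $n/2$. By Theorem \ref{thm:kappa}, strong duality holds with all $n/2$ constraints and arbitrary linear terms.

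Yet the quadratic eigenvalue multiplicity is $1$ in every basis. Indeed, $T^TA_iT=I_k\otimes B_i$ for all $i$ implies $T^{-1}P_jT=I_k\otimes B_0^{-1}B_j$, and these matrices generate the full algebra only if $k=1$.
\end{exam}

We turn to the image of a quadratic map. Here there is no objective and no sign restriction. Thus we take $A_0=0$ and $\mathcal I=\emptyset$, and $\kappa$ becomes the least nullity of a singular positive semidefinite matrix in ${\rm span}\{A_1,\ldots,A_p\}$, the zero matrix included.

\begin{thm}\label{thm:img}
Suppose that some linear combination of $A_1,\ldots,A_p$ is positive definite. Then the set
\[
F(\R^n)=\{(x^TA_ix+2b_i^Tx)_{i=1}^p:x\in\R^n\}
\]
is convex for all $b_1,\ldots,b_p$ if and only if $p\le\min\{n,\kappa+1\}$.
\end{thm}
\begin{proof}
Let $p\le\min\{n,\kappa+1\}$. By (\ref{mix}) and Lemma \ref{lem:dec}, it suffices to show that $y=F(x)+sr$ belongs to $F(\R^n)$ whenever $x\in\R^n$, $s>0$ and $r=r(V)$ with $V\in\mathcal U$. Suppose it does not. Choose a subspace $W\subseteq V$ of dimension $p-1$, and consider
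\[
\Omega=\{z\in\R^n:F(z)+\tau r=y~\text{for some}~\tau\ge0\}.
\]
This set is closed and contains $x$. It is bounded, because $\bar\lambda^Tr=1$ and so the coercive function $\bar\lambda^TF$ is at most $\bar\lambda^Ty$ on it.

Let $z\in\Omega$ with $F(z)+\tau r=y$. Then $\tau>0$. No nonzero $d\in W$ satisfies $G(z)d\in\R r$, since otherwise the formula in (\ref{line}) would give a preimage of $y$. Hence the map
\[
W\times\R\to\R^p,\qquad(d,t)\mapsto F(z+d)+tr,
\]
has an invertible derivative at $(0,\tau)$. By the implicit function theorem, $z'+W$ meets $\Omega$ for every $z'$ near $z$. The orthogonal projection of $\Omega$ onto $W^\perp$ is therefore open in $W^\perp$. It is also compact and nonempty. This is impossible, as $\dim W^\perp=n-p+1\ge1$.

Conversely, let $p>\min\{n,\kappa+1\}$. We exhibit a point of the convex hull that the image misses; compare the nonconvexity certificates in \cite{DGVP}. If $\kappa\le p-2$, take any $\lambda\in\Delta$ of nullity $\kappa$. Otherwise $\kappa=n=p-1$, and we take $\lambda=0$. In both cases $\lambda$ is regular, $r=r(V_\lambda)\in\lambda^\perp$, and $\dim V_\lambda<\dim\lambda^\perp$.

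Let $G(0)$ vanish on $V_\lambda^\perp$ and map $V_\lambda$ injectively into $\lambda^\perp\cap r^\perp$. Then $\lambda^TF(z)=z^TA(\lambda)z$ for all $z$. For a unit vector $w\in V_\lambda$, the point $r$ is the midpoint of $F(w)$ and $F(-w)$. If $F(z)=r$, then $z\in V_\lambda$ and $2G(0)z+\|z\|^2r=r$. This forces $z=0$ and $r=0$, a contradiction. So $F(\R^n)$ is not convex.
\qed
\end{proof}

For $p=2\le n$ this is Polyak's theorem \cite{Poly}. For $A_1=\cdots=A_p\succ0$ we have $\kappa=n$, and the condition reads $p\le n$, as in \cite{Be07}.

\section{Computational Complexity}

We first ask how hard it is to test the condition of Theorem \ref{main}. Both reductions in this section start from the NP-complete problem of deciding whether a simple graph has a cut with at least $c$ edges \cite{GJS}. We may assume that $c\ge1$ and that the graph has at least two edges. The size of a maximum cut is denoted by $c^*$.

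\begin{thm}
For rational systems satisfying Assumption (\ref{as}), stable hidden convexity can be decided in polynomial time if the Hessians are diagonal or if $p$ is fixed. In general the problem is coNP-hard.
\end{thm}
\begin{proof}
Let the Hessians be diagonal. Group together the diagonal entries of $A(\lambda)$ that are positive multiples of one another, as affine functions of $\lambda$. By Lemma \ref{lem:reg}(i), a regular null space is the coordinate subspace of a single group. A group occurs in this way exactly when some $\lambda\in{\rm int}(\Lambda)$ makes its entries zero and all other entries positive. This is tested by linear programming, and $p(V)$ is then found by Gaussian elimination.

Let $p$ be fixed, and write $\det(tI_n+A(\lambda))=\sum_jh_j(\lambda)t^j$. The matrix $A(\lambda)$ is positive semidefinite of nullity $k\ge1$ exactly when $h_j(\lambda)=0$ for $j<k$ and $h_j(\lambda)>0$ for $k\le j\le n$. In that case the coefficient $P_k(\lambda)$ of $t^{k-1}$ in the adjugate of $tI_n+A(\lambda)$ is $h_k(\lambda)$ times the orthogonal projector onto $V_\lambda$. Hence $p(V_\lambda)$ is the rank of the $p\times p$ Gram matrix with entries
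\[
\Tr\left((A_iA_j+b_ib_j^T)P_k(\lambda)\right).
\]
These polynomials, and the minors of the Gram matrix, can be computed in polynomial time by interpolation. Regularity is expressed with a radius and one more point $\lambda'$. So the statement $\sigma<0$ is a first-order sentence in $2p+1$ real variables, whose length and degree are polynomially bounded. With a fixed number of variables, such sentences are decidable in polynomial time \cite{Ren}.

For hardness, take a graph on $p$ vertices, and let $M$ be its oriented edge--vertex incidence matrix. Then ${\rm rank}(M)\ge2$, and the maximum of $\|M\lambda\|^2$ over the cube $[-1,1]^p$ is $4c^*$. Let $\mathcal I=\emptyset$ and $b_1=\cdots=b_p=0$, and define the Hessians by
\[
A(\lambda)={\rm Diag}(e+\lambda)\oplus{\rm Diag}(e-\lambda)\oplus\left(\begin{array}{cc}4c-1&(M\lambda)^T\\M\lambda&I\end{array}\right).
\]
Note that $A(0)\succ0$. If $c^*<c$, the last block is positive definite on the cube. The regular null spaces are then coordinate axes with $p(V)=1$, so $\sigma=0$. If $c^*\ge c$, some interior point $\lambda$ of the cube satisfies $\|M\lambda\|^2=4c-1$. Its null space is spanned by $d=(0,0,1,-M\lambda)$, so it is regular. Since $A[\mu]d=0$ if and only if $M\mu=0$, we get $p(V_\lambda)\ge2$ and $\sigma<0$.
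\qed
\end{proof}

The problem (UQ$_+$) is solved by its convex relaxation when $p\le n$. Wang and Xia \cite{WX} left its complexity for $p=n+1$ open. With upper bounds only, it is polynomially solvable whenever $p-n$ is fixed \cite{XYW}. Two-sided bounds change the answer. The proof encodes norm maximization over a parallelotope, whose NP-hardness goes back to \cite{BGKL}.

\begin{thm}
Deciding the feasibility of (UQ$_+$) with two-sided bounds, $Q=I_n$ and $p=n+1$ is strongly NP-hard.
\end{thm}
\begin{proof}
Given a graph, introduce a variable $x_j$ for each vertex $j$ and a variable $x_{jk}$ for each edge $\{j,k\}$, $j<k$. Let $n$ be the total number of variables and $R=n+8c$. Impose the $n+1$ constraints
\begin{eqnarray*}
&&R\le\|x\|^2\le R,\\
&&R-1\le\|x\|^2+x_j\le R+1\qquad\text{for each vertex},\\
&&R-1\le\|x\|^2+x_{jk}-x_j+x_k\le R+1\qquad\text{for each edge}.
\end{eqnarray*}
They say that $\|x\|^2=R$ and that $x$ lies in the parallelotope
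\[
P=\{x:|x_j|\le1,~|x_{jk}-x_j+x_k|\le1\}.
\]
The maximum of $\|x\|^2$ over $P$ is attained at a vertex of $P$, where all $x_j=\pm1$. There the largest value of $x_{jk}^2$ is $9$ if $x_j\ne x_k$, and $1$ otherwise. So the maximum is $n+8c^*$. Since $P$ is convex and contains the origin, the constraints are feasible if and only if $c^*\ge c$. All coefficients are polynomially bounded.
\qed
\end{proof}

\section{Conclusion}
Under the dual Slater condition, the surplus $\sigma$ divides quadratic systems into three classes. If $\sigma\ge1$, no instance has a duality gap or a local non-global minimizer. If $\sigma=0$, no instance has a duality gap, but local non-global minimizers occur. If $\sigma<0$, an open set of strictly feasible instances has a gap. The proofs rest on the fact that every system is uniform on the regular null spaces of its Lagrangian Hessian. The same fact gave the exact thresholds for arbitrary linear terms and for the convexity of quadratic images.

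Two questions remain. We do not know whether every system with $\sigma<0$ has an instance with a local non-global minimizer, since Theorem \ref{thm:kappa} provides one only when the linear terms of the constraints may vary. It is also open whether a similar count describes the exactness of stronger relaxations, such as those that multiply constraints together.

\end{document}
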